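# Convex Non-Convex Regularization with Rotationally Invariant Operators: Exact Risk, and the Best Parameter Matrix for Sparse Oracle Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Convex Non-Convex (CNC) strategy turns a convex regularizer into a non-convex non-separable one while the total cost stays convex. The construction depends on a free matrix $B$, which is usually chosen by experiment. In this paper the model is analyzed in high dimension, for Gaussian noise and observation operators with bounded spectrum and Haar distributed right singular vectors. We first derive its exact asymptotic risk. The formula holds for general convex regularizers and spectral choices of $B$, provided the associated saddle-point problem is strongly convex-concave. We then consider the $\ell_1$ norm and signals with order $n/\log n$ non-zero entries, a few of which are faint. We find the sharp amplitude of the faint entries above which the CNC solution equals the oracle least-squares estimate. Among all matrices that preserve convexity, this threshold is minimized by clipping the eigenvalues of $A^{\mathsf T}A$ at an explicit level. The usual choice $B\propto A$ can tolerate arbitrarily fewer non-zero entries.

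## 1 Introduction

Linear inverse problems are commonly solved by minimizing $\frac12\|Ax-b\|^2+\lambda\mathcal R(x)$ over $x\in\mathbb R^n$. Here $\mathcal R$ is a convex regularizer, such as the $\ell_1$ norm, the total variation (TV) or the nuclear norm. These regularizers shrink the very features they are meant to recover. Extending the penalty of Selesnick [15], Lanza, Morigi, Selesnick and Sgallari [8] proposed to minimize instead

$$\mathcal J_B(x)=\tfrac12\|Ax-b\|^2+\lambda\big(\mathcal R(x)-S_B(x)\big),\qquad S_B(x)=\min_v\big\{\mathcal R(v)+\tfrac12\|B(x-v)\|^2\big\}.\tag{1}$$

They showed that $\mathcal J_B$ is convex whenever

$$M:=\lambda B^{\mathsf T}B\ \preccurlyeq\ G:=A^{\mathsf T}A.\tag{2}$$

Writing $G=V\operatorname{diag}(e_i)V^{\mathsf T}$, they suggested the spectral choices

$$M=V\operatorname{diag}(f_i)V^{\mathsf T},\qquad f_i=\gamma_ie_i,\quad \gamma_i\in[0,1].\tag{3}$$

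In their experiments a notch filter $(\gamma_i)$ did better than a constant one. They left the design of $B$ as an open question.

This paper asks how accurate the minimizer $x^*$ of (1) is, and which $B$ should be used. We assume Gaussian noise, bounded eigenvalues $e_i$ and a Haar distributed $V$. There are two main results.

- **Exact risk (Theorem 1).** For $B$ as in (3), $x^*$ behaves asymptotically like the solution of an explicit denoising problem, which depends on $A$ and $B$ only through two $2\times2$ matrices. The regularizer need not be separable or smooth. We require strong convexity-concavity, which for singular $A$ means that $\mathcal R$ contains a quadratic term.

- **Best parameter matrix (Theorem 2).** Let $\mathcal R$ be the $\ell_1$ norm. Let the signal have $k\sim\kappa n/(2\log n)$ non-zero entries, of which $n^{o(1)}$ may be faint while the others are large. We determine how faint they can be if $x^*$ is to equal the least-squares estimate on the true support. Over *all* $B$ satisfying (2), spectral or not, the threshold is minimized by
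$$f_i=\min\{e_i,c\},\qquad \kappa c=(1+\kappa)\,\mathbb E\min\{e,c\},\quad c>0,\tag{4}$$
where $e$ follows the limiting spectral law. This holds when $(1+\kappa)\mathbb P(e>0)>\kappa$. Otherwise no $B$ has a finite threshold.

In particular, the most non-convex admissible regularizer, $M=G$, is in general not the best one.

Section 2 reviews earlier work. Section 3 constructs the equivalent denoising model and Section 4 proves the risk formula. Conditions for oracle recovery are derived in Section 5 and optimized in Section 6. Examples and conclusions follow in Sections 7 and 8.

## 2 Related Results

For the $\ell_1$ norm and diagonal $B$, (1) gives the minimax concave penalty, whose oracle property is due to Zhang [19]. Matrices that preserve convexity in related models are constructed in [1]. Upper bounds on the error for the $\ell_1$ and group norms are proved in [10]. These works do not give the exact risk of the non-separable model, or a statistically optimal $B$.

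Exact risks are known for separable convex regularizers, with Gaussian operators [2] and with rotationally invariant ones [6, 9]. The limits of convex regularization in the latter setting are studied in [17]. Our proof of Theorem 1 follows the plan of [2], which is to approximate the solution by a message passing iteration. We use the iteration of [11, 14] and the conditioning method of [3, 14]. Non-separable and matrix-valued versions of that iteration appear in [5] and [13]. What is needed here in addition is existence of a fixed point, and convergence to it, for a saddle-point problem. The second equation in (9) below has the form of the coherent potential approximation [16].

The sufficient condition in Section 5 uses the witness technique of Wainwright [18]. Jia and Rohe [7] observed that flattening the spectrum helps support recovery by the lasso, at the price of amplifying the noise. In (4) the spectrum is flattened only inside the regularizer, so the data are left untouched.

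## 3 Construction of the equivalent denoising model

Throughout, $n\to\infty$, constants do not depend on $n$, and $\operatorname{av}$ denotes the average over $i=1,\dots,n$. We use the following assumptions.

A1) $V$ is Haar distributed on $O(n)$ and the $e_i\in[0,e_+]$ are deterministic. The data are $b=A\bar x+\sigma\xi$, with $\bar x$ deterministic, $\sigma>0$ fixed, and $\xi$ standard Gaussian and independent of $A$.

A2) $\mathcal R:\mathbb R^n\to\mathbb R$, $\lambda$ and the $f_i$ in (3) are deterministic. For some $\mu_0\in[0,e_+]$, the function $\Phi(h)=\lambda\mathcal R(\bar x+h)-\frac{\mu_0}2\|h\|^2$ is convex and has a subgradient of norm $O(\sqrt n)$ at $0$. Moreover $\min\{f_i,e_i-f_i\}+\mu_0\ge\mu$ for a constant $\mu>0$.

For example, A2) holds for isotropic TV with bounded $\lambda$ if $e_i$, $\gamma_i$ and $1-\gamma_i$ are bounded away from zero.

As in [8], $x^*$ is the first component of a saddle point $(x^*,v^*)$. Let $U^*\in\mathbb R^{2\times n}$ have rows $x^*-\bar x$ and $v^*-\bar x$. We use the Frobenius norm on $\mathbb R^{2\times n}$, and subscripts denote columns. We may write $A^{\mathsf T}\xi=V\operatorname{diag}(\sqrt{e_i})\zeta$, with $\zeta$ standard Gaussian and independent of $V$. The optimality conditions then read

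$$0\in\partial\Phi(U^*)+\mathcal L(U^*),\qquad (\mathcal L(U)V)_i=H_i(UV)_i-\Xi_i,\tag{5}$$

where $\partial\Phi$ acts on each row and

$$H_i=\begin{bmatrix}e_i-f_i+\mu_0&f_i\\-f_i&f_i+\mu_0\end{bmatrix},\qquad \Xi_i=\sigma\sqrt{e_i}\,\zeta_i\begin{bmatrix}1\\0\end{bmatrix}.$$

The affine operator $\mathcal L$ is $\mu$-strongly monotone, so (5) has exactly one solution.

Let $\mathcal S$ be the space of $2\times2$ matrices with $X_{12}=-X_{21}$. Put $L=4e_+$ and

$$\mathcal K=\big\{K\in\mathcal S:\ \|Kw\|^2+L^2\|w\|^2\le(2L^2/\mu)\langle w,Kw\rangle\ \ \forall w\in\mathbb R^2\big\}.$$

This set is convex and compact, and it contains every $H_i$. For $K\in\mathcal K$ we have $\|K\|\le 2L^2/\mu$ and $|w|_K^2:=\langle w,Kw\rangle\ge\frac\mu2\|w\|^2$.

For $Y\in\mathbb R^{2\times n}$ with rows $y_1,y_2$, let $U_K(Y)$ be the solution of $Y-KU\in\partial\Phi(U)$. The map $U_K$ is $(2/\mu)$-Lipschitz. Its rows $(h,u)$ solve the denoising problem

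$$\min_h\max_u\ \tfrac{K_{11}}2\|h\|^2+K_{12}\langle h,u\rangle-\tfrac{K_{22}}2\|u\|^2-\langle y_1,h\rangle+\langle y_2,u\rangle+\Phi(h)-\Phi(u).\tag{6}$$

We call $(K,\chi)\in\mathcal K\times\mathcal S$ *compatible* if the quadratic form $N(g):=\langle g,\chi g\rangle-|\chi g|_K^2$ is non-negative. Both $N$ and $|\cdot|_K^2$ are extended to $\mathbb R^{2\times n}$ by summing over columns. Expanding the products gives, for $w=z+\chi g$,

$$\langle w,g-Kw\rangle=N(g)-|z|_K^2+\big\langle z,\big(I-(K+K^{\mathsf T})\chi\big)g\big\rangle.\tag{7}$$

For a compatible pair we set

$$Q_i=\big(I+\chi(H_i-K)\big)^{-1},\qquad T_i=(H_i-K)Q_i.\tag{8}$$

Then $Q_i=I-\chi T_i$ and $I-T_i\chi=(I+(H_i-K)\chi)^{-1}$.

**Lemma 1.** *Let $(K,\chi)$ be compatible.*

*i) The inverses in (8) exist, and $\chi$ and the $T_i$ are bounded by a constant.*

*ii) The matrix $\operatorname{av}Q_i$ is invertible, and $K':=K+(\operatorname{av}T_i)(\operatorname{av}Q_i)^{-1}$ lies in $\mathcal K$.*

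*iii) If $\operatorname{av}T_i=0$, then $\operatorname{av}N(T_iz)\le\theta|z|_K^2$ for all $z\in\mathbb R^2$, where $\theta=1-\mu^2/(2L^2)$.*

*Proof.* i) Suppose that $w+\chi(H-K)w=0$ with $H\in\mathcal K$, and put $g=(K-H)w$. Then $w=\chi g$, and (7) gives $-\langle w,Hw\rangle=N(g)\ge0$. Hence $w=0$. Compatibility gives $\|\chi\|\le2/\mu$, and the remaining bounds follow by compactness.

ii) Fix $z$ and put $w_i=Q_iz$, $g_i=-T_iz$ and $p_i=H_iw_i$. Then $w_i=z+\chi g_i$ and $p_i=Kw_i-g_i$. With bars denoting averages,

$$\langle w_i-\bar w,\,p_i-\bar p\rangle=-N(g_i-\bar g)\le0 .$$

Therefore

$$(2L^2/\mu)\langle\bar w,\bar p\rangle\ge(2L^2/\mu)\operatorname{av}\langle w_i,p_i\rangle\ge\operatorname{av}\big(\|p_i\|^2+L^2\|w_i\|^2\big).$$

If $\bar w=0$, all the $w_i$ vanish and so does $z$. This proves invertibility. Since $\bar p=K'\bar w$, Jensen's inequality yields the inequality that defines $\mathcal K$.

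The space $\mathcal S$ is the fixed set of the anti-automorphism $X\mapsto JX^{\mathsf T}J$, where $J=\operatorname{diag}(1,-1)$. It is thus preserved by $X\mapsto X(I\pm\chi X)^{-1}$, which gives $T_i\in\mathcal S$ and $K'\in\mathcal S$.

iii) Now $\bar g=0$ and $\bar w=z$. Averaging (7) gives

$$\operatorname{av}N(g_i)=|z|_K^2-\operatorname{av}\langle w_i,H_iw_i\rangle\le|z|_K^2-\mu\|z\|^2\le\theta|z|_K^2.\qquad\square$$

**Definition 1.** Let $(K,\chi)$ be compatible, and let $Y$ have independent $\mathcal N(0,\Sigma)$ columns. Put $Z=U_K(Y)-\chi Y$ and $C=\frac1n\mathbb E\,ZZ^{\mathsf T}$. We call $(K,\chi,\Sigma)$ an *equivalent model* if

$$\mathbb E\,ZY^{\mathsf T}=0,\qquad \operatorname{av}T_i=0,\qquad \Sigma=\operatorname{av}\Big[T_iCT_i^{\mathsf T}+(I-T_i\chi)\,\mathbb E[\Xi_i\Xi_i^{\mathsf T}]\,(I-T_i\chi)^{\mathsf T}\Big].\tag{9}$$

**Proposition 1.** *Under A1)–A2) an equivalent model exists. For every equivalent model, $\Sigma$ and $C$ are bounded by a constant.*

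*Proof.* Fix $\varepsilon\in(0,1]$. Given $K\in\mathcal K$ and $\Sigma\succcurlyeq0$, draw $Y$ with column covariance $\Sigma+\varepsilon I$. Let $\chi=\mathbb E\operatorname{av}\,\partial U_K(Y)_i/\partial Y_i$.

Gaussian integration by parts gives $\mathbb E\,ZY^{\mathsf T}=0$, and it shows that $\chi$ is continuous in $(K,\Sigma)$. The pair $(-h,u)$ is the gradient of the value of (6) with respect to $(y_1,y_2)$, so $\chi\in\mathcal S$. By monotonicity of $\partial\Phi$, increments of $U_K$ satisfy

$$\langle\Delta U,\Delta Y-K\Delta U\rangle\ge0.\tag{10}$$

Varying a single column of $Y$ shows that each diagonal block $X$ of the Jacobian satisfies $\langle g,Xg\rangle\ge|Xg|_K^2$. By Jensen's inequality, $(K,\chi)$ is compatible.

Let $\Sigma'$ be the right-hand side of the last equation in (9). By Lemma 1, the map

$$(K,\Sigma)\mapsto\big(K',\ \min\{1,\Lambda/\operatorname{tr}\Sigma'\}\,\Sigma'\big)$$

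sends $\mathcal K\times\{\Sigma\succcurlyeq0,\ \operatorname{tr}\Sigma\le\Lambda\}$ continuously into itself. By Brouwer's theorem it has a fixed point, at which $\operatorname{av}T_i=0$ and $\Sigma\preccurlyeq\Sigma'$.

Apply (10) to the arguments $Y$ and $0$, and use (7). The cross term has mean zero, so Lemma 1 iii) gives

$$\mathbb E|Z-U_K(0)|_K^2\le\mathbb E\,N(Y)\le\theta\,\mathbb E|Z|_K^2+O(n).$$

By A2) and strong monotonicity, $\|U_K(0)\|=O(\sqrt n)$. Since $\theta<1$, the matrices $C$ and $\Sigma'$ are bounded independently of $n$, $\varepsilon$ and $\Lambda$. For large $\Lambda$ we thus have $\Sigma=\Sigma'$.

Any limit point of $(K,\chi,\Sigma)$ as $\varepsilon\to0$ satisfies (9). The same estimate applies to every solution of (9). □

## 4 Characterizing the risk

**Theorem 1.** *Assume A1)–A2), and choose for each $n$ any equivalent model. For every sequence of $n^{-1/2}$-Lipschitz functions $\psi:\mathbb R^{2\times n}\to\mathbb R$,*

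$$\psi(U^*)-\mathbb E\,\psi(U_K(Y))\to0\quad\text{in probability}.$$

*In particular, $\frac1n\|x^*-\bar x\|^2-(C+\chi\Sigma\chi^{\mathsf T})_{11}\to0$ in probability.*

*Proof.* It suffices to show that every subsequence has a further subsequence along which the claim holds. We may therefore assume that $K,\chi,\Sigma,C$ converge. By a diagonal argument, we may assume the same of the bounded normalized expectations that occur below.

Write $\approx$ for equality up to an error of norm $o_P(\sqrt n)$. Call two vectors *almost orthogonal* if their inner product is $o_P(n)$.

*Construction of the iterates.* Take a deterministic $Z^0$ with $Z^0(Z^0)^{\mathsf T}=nC$. For $t\ge0$ we construct matrices such that

$$\begin{aligned}\hat Z^t&\approx Z^tV,& \hat Y^{t+1}_i&=-T_i\hat Z^t_i+(I-T_i\chi)\Xi_i,\\ Y^{t+1}&\approx\hat Y^{t+1}V^{\mathsf T},& Z^{t+1}&=U_K(Y^{t+1})-\chi Y^{t+1}.\end{aligned}\tag{11}$$

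The rows of the $Y^t$ will be fixed linear combinations of standard Gaussian vectors $g_1,g_2,\dots$. The rows of the $\hat Z^t$ will be fixed linear combinations of standard Gaussian vectors $\hat g_1,\hat g_2,\dots$. All these vectors and $\zeta$ will be independent.

Suppose the construction has been carried out up to some stage. Every row obtained so far is a uniformly Lipschitz function of Gaussian vectors, with mean square norm $O(n)$. By Gaussian concentration, the inner products divided by $n$ converge in probability to constants.

Since $V$ preserves inner products, (9) shows inductively that the columns of $\hat Z^t$ and $Y^t$ have covariances $\lim C$ and $\lim\Sigma$. We also have the following two facts.

- The rows of $Z^t$ are almost orthogonal to every $g_j$. For $t=0$ this is clear. For $t\ge1$, write $g_j$ as a combination of the rows of $Y^t$ plus an independent centered vector, and use the first equation of (9).
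- The rows of $\hat Y^t$ are almost orthogonal to every $\hat g_j$, because $\operatorname{av}T_i=0$.

Let $z$ be the next row to be multiplied by $V$. Subtract a fixed combination of the earlier rows of the $Z^s$, so that the remainder $z'$ is almost orthogonal to them. Let $\varrho=\lim\|z'\|/\sqrt n$.

If $\varrho=0$, we discard $z'$. If $\varrho>0$, we reveal $z'V$. Given the past, $V$ is Haar distributed subject to finitely many relations $aV=\hat a$. Each vector $a$ is an earlier remainder or, up to $\approx$, a non-zero multiple of some $g_j$. These vectors have norms of order $\sqrt n$, and they are almost orthogonal to each other and to $z'$.

The projection of $z'$ on their span is therefore $\approx0$. The rest of $z'$ is mapped to a uniformly distributed direction in a subspace of bounded codimension. Hence, on an enlarged probability space, $z'V\approx\varrho\hat g$ for a standard Gaussian $\hat g$ independent of the past.

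Multiplication by $V^{\mathsf T}$ is treated in the same way. This completes the construction.

*Contraction.* Let $\Delta_t=\lim\frac1n|Z^{t+1}-Z^t|_K^2$. For $t\ge1$ we apply (10) and (7), where the cross term is $o_P(n)$. Together with Lemma 1 iii), this gives

$$\Delta_t\le\lim\tfrac1nN(Y^{t+1}-Y^t)\le\theta\,\Delta_{t-1}.$$

Since the $T_i$ are bounded, $\lim\frac1n\|Y^{t+1}-Y^t\|^2=O(\theta^t)$.

*Conclusion.* Put $U^t=U_K(Y^t)=Z^t+\chi Y^t$ and $\tilde U=Z^t+\chi Y^{t+1}$. By definition, $Y^t-KU^t\in\partial\Phi(U^t)$. Multiplying the formula for $\hat Y_i^{t+1}$ by $I+(H_i-K)\chi$ gives

$$Y^{t+1}-K\tilde U+\mathcal L(\tilde U)\approx0.$$

Thus $U^t$ satisfies (5) up to a residual of norm $O(\|Y^{t+1}-Y^t\|)+o_P(\sqrt n)$. Strong monotonicity yields

$$\|U^t-U^*\|\le O(\theta^{t/2})\sqrt n+o_P(\sqrt n).$$

By Gaussian concentration, $\psi(U^t)-\mathbb E\psi(U_K(Y))\to0$ in probability. Letting $t\to\infty$ proves the first claim.

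For the second claim, let $\psi$ be the norm of the first row divided by $\sqrt n$, and note that $\frac1n\mathbb E\,U_K(Y)U_K(Y)^{\mathsf T}=C+\chi\Sigma\chi^{\mathsf T}$. □

When $A=I$ and the $\gamma_i$ are equal, (9) gives $K=H_i$ and $y_2=0$, so (6) is the original model. In general, the spread of the $f_i$ injects a second noise $y_2$ into the inner problem. This is a price for making $M$ large, and we now quantify it for sparse signals.

## 5 Oracle Conditions

From now on A2) is replaced by the following assumption, which allows $A$ to be singular and $\gamma_i=1$.

A3) $\mathcal R=\|\cdot\|_1$ and $2k\log n/n\to\kappa\in(0,\infty)$. The empirical law of the $e_i$ converges to the law of a random variable $e$ with $\mathbb Ee=1$.

For this regularizer (2) is also necessary for convexity. Indeed, near the origin $\mathcal J_B$ has Hessian $G-M$ in each open orthant.

Put $t_n=\sigma\sqrt{2\log n}$, and fix integers $1\le k_0=n^{o(1)}$. For $a>0$, let $\mathcal X(a)$ be the set of vectors with exactly $k$ non-zero entries, all of magnitude at least $at_n$, of which at most $k_0$ have magnitude below $\sigma\log n$. We call the latter entries *faint*.

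Let $S$ and $s$ be the support and the signs of $\bar x$. Let $x^o$ be the least-squares estimate supported on $S$.

**Definition 2.** A *rule* is a choice of $(B,\lambda)$ that satisfies (2) and may depend on $A$, but not on $\bar x$ or $\xi$. It is *oracle at level $a$* if

$$\inf_{\bar x\in\mathcal X(a)}\mathbb P(x^o\text{ minimizes }\mathcal J_B)\to1 .$$

By [8, Proposition 6 and Lemma 3], $S_B$ is differentiable with $\lambda\nabla S_B(x)=M(x-v)$, where $v$ is any inner minimizer in (1). Therefore $x^o$ minimizes $\mathcal J_B$ if and only if, for some $v$,

$$p:=M(x^o-v)\in\lambda\,\partial\|v\|_1,\qquad z+p\in\lambda\,\partial\|x^o\|_1,\qquad z:=A^{\mathsf T}(b-Ax^o).\tag{12}$$

Given $A$ and $S$, the vector $z$ does not depend on $\bar x$, vanishes on $S$, and is independent of $x^o$. It is centered Gaussian with covariance $\sigma^2(G-G_{\cdot S}G_{SS}^{-1}G_{S\cdot})$.

**Lemma 2.** *Let $F=V\operatorname{diag}(y_i)V^{\mathsf T}$, where the $y_i$ are deterministic and bounded, with empirical mean $\bar y$ and variance $\operatorname{var}y$. There is $c_0>0$ such that, for every fixed index set $S$ and every $t>0$,*

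$$\mathbb P(\|F_{SS}-\bar yI\|>t)\le2\cdot9^{|S|}\exp(-c_0nt^2).\tag{13}$$

*Moreover, in probability,*

$$\sup_{d\in[0,2]^n}\Big|\frac1n\sum_{i\ne j}d_id_jF_{ij}^2-(\operatorname{av}d_i)^2\operatorname{var}y\Big|\to0.\tag{14}$$

*Proof.* A 1-Lipschitz function on the unit sphere, or on $SO(n)$ with the Frobenius metric, deviates from its mean by more than $t$ with probability at most $2\exp(-c_1nt^2)$ [12, Chapter 5]. Applying this to $u^{\mathsf T}Fu$, for $u$ in a $1/4$-net of the unit sphere of $\mathbb R^S$, gives (13).

By (13) and symmetry, $\mathbb EF_{ij}^2=(\operatorname{var}y+o(1))/n$ for $i\neq j$. The law of $F$ is unchanged if $V$ is drawn from $SO(n)$. For fixed $d$, the normalized sum in (14) is $O(n^{-1/2})$-Lipschitz in $V$. A deviation of size $\varepsilon$ thus has probability at most $2\exp(-c_2\varepsilon^2n^2)$. The sum is $O(1)$-Lipschitz in $d$ for the maximum norm, so a union bound over an $\varepsilon$-grid finishes the proof. □

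Consider a spectral choice (3) with deterministic $f_i$, whose empirical mean and variance converge to $\bar f$ and $\operatorname{Var}f$. We define its *efficiency* as

$$\eta(f)=\bar f^{\,2}-\kappa\operatorname{Var}f.\tag{15}$$

**Proposition 2.** *Assume A1), A3) and $a^2\eta(f)>1$. Let $\lambda=\ell t_n$ with $\bar f/\sqrt{\eta(f)}<\ell<a\bar f$. Then, uniformly over $\mathcal X(a)$, $x^o$ is the unique minimizer of $\mathcal J_B$ with probability tending to one.*

*Proof.* All statements below hold with probability tending to one. By (13), each of $G_{SS}$, $M_{SS}$ and $(M^2)_{SS}$ is within $O(\sqrt{k/n})$ of the corresponding multiple of $I$. Put $w=\lambda M_{SS}^{-1}s$, extended by zero, and set $v=x^o-w$ and $p=Mw$. Then $p_S=\lambda s$.

*Entries in $S$.* The vector $w-\lambda s/\operatorname{av}f_i$ has norm $O(\lambda k/\sqrt n)=O(\sqrt k)$. Its law is invariant under the rotations of $\mathbb R^S$ that fix $s$. Hence its entries are $O(t_n)$ on $S$, and $o(t_n)$ on the $n^{o(1)}$ faint indices.

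The same bounds hold for $x^o-\bar x$, which is Gaussian with covariance $\sigma^2G_{SS}^{-1}$ given $A$. Since $\ell<a\bar f$, both $x^o$ and $v$ have signs $s$ on $S$.

*Entries outside $S$.* We have

$$\|p_{S^c}\|^2=w^{\mathsf T}M^2w-\lambda^2k=n\sigma^2\big(\ell^2\kappa\operatorname{Var}f/\bar f^{\,2}+o(1)\big).$$

Also $\|z\|^2\le n\sigma^2(1+o(1))$ and $\langle z,p\rangle=o(n)$.

The laws of $p_{S^c}$ and $(z+p)_{S^c}$ are invariant under rotations of $\mathbb R^{S^c}$. Their maximum norms are therefore at most $(1+o(1))\sqrt{2\log n/n}$ times their Euclidean norms. Both are thus at most

$$t_n\big(1+\ell^2\kappa\operatorname{Var}f/\bar f^{\,2}+o(1)\big)^{1/2}<\lambda,$$

by the choice of $\ell$. So (12) holds.

*Uniqueness.* The last inequality is strict, so $\mathcal J_B$ has a positive derivative at $x^o$ in every direction not supported on $S$. For small $h$ supported on $S$, $v+h$ is an inner minimizer at $x^o+h$. Then $\mathcal R-S_B$ is unchanged, and $\mathcal J_B$ increases by $\frac12\|Ah\|^2$, which is positive for $h\ne0$. Convexity gives uniqueness. □

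The converse has to cover matrices $M$ with no spectral structure. It uses two facts about maxima.

**Lemma 3.** *Let $X$ be a centered Gaussian vector with $n^{1-o(1)}$ entries, variances at least $\varsigma^2$, and covariance of norm $O(\varsigma^2\log n)$. Then for every $\varepsilon>0$,*

$$\sup_q\ \mathbb P\big(\|X+q\|_\infty\le(1-\varepsilon)\varsigma\sqrt{2\log n}\big)\to0 .$$

*Proof.* By Anderson's inequality we may take $q=0$. Each entry has correlation above $\varepsilon$ with only $O(\varepsilon^{-2}\log^2n)$ others. We can therefore select $n^{1-o(1)}$ entries with pairwise correlations at most $\varepsilon$. Slepian's inequality compares their standardized maximum with that of $\sqrt\varepsilon\,g_0+\sqrt{1-\varepsilon}\,g_j$, for independent standard Gaussians $g_j$. The latter maximum is $(\sqrt{1-\varepsilon}+o_P(1))\sqrt{2\log n}$. □

The second fact is a special case of [4, Proposition 2.1]. Let $X_1,\dots,X_r$ be independent centered vectors in $\mathbb R^q$, with $r,q\ge4$. Suppose that $|X_{ij}|\le\beta$ and $\sum_i\mathbb EX_{ij}^2=1$ for every $j$. Let $X'$ be centered Gaussian with the covariance of $\sum_iX_i$. Then, uniformly over all boxes $\mathcal B$,

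$$\Big|\mathbb P\Big(\sum_iX_i\in\mathcal B\Big)-\mathbb P(X'\in\mathcal B)\Big|=O\big((\beta^2\log^7(qr))^{1/6}\big).\tag{16}$$

We test a rule on the following random signal, which lies in $\mathcal X(a)$ for large $n$. The support $S$ and the signs $s$ are uniform. One uniformly chosen entry $i_0\in S$ has magnitude $at_n$, and the other entries of $S$ have magnitude $\sigma n$.

**Proposition 3.** *Assume A3). Let $A$, $M$ and $\lambda$ be deterministic, with $0\preccurlyeq M\preccurlyeq G\preccurlyeq e_+I$ and*

$$\max_j\|G_{S\cup j,S\cup j}-I\|\to0\quad\text{in probability}.\tag{17}$$

*Suppose that, for the test signal, $x^o$ minimizes $\mathcal J_B$ with probability tending to one. Put $d_i=M_{ii}$ and $\tau=(\log n)^{-5}$.*

*Then, along a subsequence, there is $d_0>0$ such that $\mathcal I=\{i:d_i\ge d_0\}$ omits only $o(n)$ indices, the limits*

$$d=\lim\operatorname{av}d_i,\qquad \nu=\lim\frac1n\sum_{i\in\mathcal I}\ \sum_{j:\,|M_{ji}|\le\tau}\frac{M_{ji}^2}{d_i^2}$$

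*exist, and $a^2d^2(1-\kappa\nu)\ge1$.*

*Proof.* By (17), the $z_j$ with $j\notin S$ have variances $\sigma^2(1+o_P(1))$, uniformly in $j$. Also $|x^o_{i_0}|=at_n+O_P(1)$, and $x^o$ has signs $s$ with probability tending to one.

*Form of $p$.* If $|p_j|=\lambda$ for some $j\notin S$, then (12) fails with conditional probability at least $1/2$, because $z_j$ is symmetric and independent of $x^o$. So with probability tending to one $v$ is supported on $S$. In that case $w=(x^o-v)_S$ solves $M_{SS}w=\lambda s$.

A proper subspace contains at most half of the sign vectors. Hence, with probability tending to one, $M_{SS}$ is invertible and

$$\|z+\lambda Ps\|_\infty\le\lambda,\qquad \lambda s_{i_0}(M_{SS}^{-1}s)_{i_0}\le|x^o_{i_0}|,\qquad P:=M_{\cdot S}M_{SS}^{-1}.\tag{18}$$

The second inequality expresses $s_{i_0}v_{i_0}\ge0$.

*Diagonal of $M$.* Given $S$ and $i_0$, the left side of that inequality is symmetrically distributed about $\lambda(M_{SS}^{-1})_{i_0i_0}\ge\lambda/d_{i_0}$. For each $\varepsilon>0$, all but $o(n)$ indices therefore satisfy $d_i\ge\lambda/((a+\varepsilon)t_n)$.

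As $d_i\le e_+$, the ratio $\lambda/t_n$ is bounded. It is also bounded away from zero, by Lemma 3 and because (12) implies $\|z\|_\infty\le2\lambda$. Pass to a subsequence along which $\lambda/t_n\to\ell>0$, put $d_0=\ell/(2a)$, and arrange that $d$ and $\nu$ exist. Then $d\ge\ell/a$, and it remains to prove

$$1+\ell^2\kappa\nu\le\ell^2.\tag{19}$$

If $\nu=0$, this follows from (18) and Lemma 3 by conditioning on $S$ and $s$. So let $\nu>0$, and fix a small $\varepsilon>0$.

*Linearization of $P$.* For $i\in S$, let $\delta_i$ be the squared norm of the projection of the $i$-th column of $M^{1/2}$ on the span of the columns indexed by $S\setminus i$. When $M_{SS}$ is invertible, $(M_{SS}^{-1})_{ii}=1/(d_i-\delta_i)$.

The squared projections of all $n$ columns on a fixed subspace of dimension at most $k$ sum to at most $e_+k$. Conditioning on $S\setminus i_0$ thus gives $\mathbb E\delta_{i_0}=O(k/n)$. Hence

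$$S'=\{i\in S\cap\mathcal I:\ \delta_i\le\sqrt{k/n}\}$$

omits only $o_P(k)$ elements of $S$.

Put $W_{ji}=M_{ji}/d_i$ for $i\in\mathcal I$, so that $\|W\|\le e_+/d_0$. From $M^2\preccurlyeq e_+M$ we get, uniformly in $i\in S'$,

$$\|P_{\cdot i}-W_{\cdot i}\|^2\le e_+\big((M_{SS}^{-1})_{ii}-1/d_i\big)=o(1).\tag{20}$$

*Selection of rows.* Call $(j,i)$ *small* if $|M_{ji}|\le\tau$. Let $\nu_j$ be the sum of $W_{ji}^2$ over the small entries with $i\in\mathcal I$. The $\nu_j$ are bounded and their average tends to $\nu$. So a fixed positive fraction of them exceed $\nu-\varepsilon$.

The part of $\nu_j$ coming from $i\in S$ has mean $\nu_jk/n$ and variance $O(\tau^2k/n)=o((k/n)^2)$. The columns of $W$ indexed by $(S\cap\mathcal I)\setminus S'$ have total squared norm $o_P(k)$. We combine these facts with (20) and Markov's inequality. With probability tending to one, a fixed positive fraction of the rows $j\notin S$ satisfy

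$$\sum_{i\in S',\ (j,i)\text{ small}}W_{ji}^2\ge(\nu-2\varepsilon)\frac kn,\qquad \sum_{i\in S'}(P_{ji}-W_{ji})^2\le\varepsilon^2\frac kn.\tag{21}$$

Fix for each $n$ such a set $S$, chosen so that the conditional probability of (18) tends to one.

*Removal of large entries.* Select each row satisfying (21) independently with probability $\tau^3$. Delete from $S'$ every column that has a non-small entry in a selected row.

A column has at most $e_+^2/\tau^2$ non-small entries. Given that row $j$ is selected, each of its small entries is therefore deleted with probability $O(\tau)$. By Markov's inequality, the row keeps a fraction $1-\varepsilon$ of the first sum in (21) with probability at least $1/2$.

Consequently there are a set $\mathcal T$ of $n^{1-o(1)}$ rows and a set $S''\subset S'$ with two properties. All entries in $\mathcal T\times S''$ are small, and

$$\sum_{i\in S''}W_{ji}^2\ge(\nu-O(\varepsilon))\,k/n\qquad(j\in\mathcal T).$$

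*Gaussian comparison.* By (21) and Hoeffding's inequality, replacing $P$ by $W$ on $\mathcal T\times S''$ changes each $\lambda(Ps)_j$, $j\in\mathcal T$, by $O(\varepsilon)t_n$, with probability tending to one. So (18) implies, again with probability tending to one,

$$\max_{j\in\mathcal T}\Big|z_j+\lambda\sum_{i\in S''}W_{ji}s_i+q_j\Big|\le(\ell+O(\varepsilon))\,t_n,$$

where $q$ depends only on the signs outside $S''$.

Condition on $z$ and $q$, normalize the rows, and apply (16) with $\beta=O(\tau\sqrt{n/k})=O((\log n)^{-9/2})$. This replaces the signs in $S''$ by independent standard Gaussians, and changes the probability by $o(1)$.

Together with $z$, we obtain a Gaussian vector whose variances are at least $\sigma^2(1+\ell^2\kappa\nu-O(\varepsilon))$ and whose covariance has norm $O(\log n)$. Applying Lemma 3 and letting $\varepsilon\to0$ gives (19). □

## 6 Setting the parameter matrix B

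Let $\delta=\mathbb P(e>0)$. Write $\eta_c$ for the efficiency of $f_i=\min\{e_i,c\}$, and put $\eta^*=\max_{c\ge0}\eta_c$.

**Theorem 2.** *Assume A1) and A3).*

*i) A spectral choice with efficiency $\eta(f)$ is oracle at level $a$ for a suitable $\lambda$ if $a^2\eta(f)>1$, and for no $\lambda$ if $a^2\eta(f)<1$.*

*ii) If $a^2\eta^*<1$, then no rule, spectral or not, is oracle at level $a$.*

*iii) We have $\eta^*>0$ if and only if $(1+\kappa)\delta>\kappa$. In that case (4) has a unique solution $c^*$, and $\eta_{c^*}=\eta^*$.*

*Proof.* The positive statement in i) is Proposition 2.

For the negative statements, suppose that a rule is oracle at level $a$, and draw the test signal independently of $A$. The conditional success probability given $A$ tends to one in probability. By Lemma 2 and a diagonal argument, we can fix realizations of $A$, along a subsequence, with the following properties.

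- The hypotheses of Proposition 3 hold.
- For each rational $c>0$, the matrix $F=(cI-G)_+$ satisfies (14) and, for large $n$, $\|F-\bar yI\|_{\max}\le n^{-1/3}$. Here $\|\cdot\|_{\max}$ is the largest absolute entry.
- In case i), $M$ satisfies the same two estimates.

Proposition 3 gives

$$a^2(d^2-\kappa d^2\nu)\ge1.\tag{22}$$

In case i) we have $d=\bar f$ and $d^2\nu=\operatorname{Var}f$, so $a^2\eta(f)\ge1$.

For ii), note that $F\succcurlyeq0$ and $M\preccurlyeq G$ imply $\operatorname{tr}MF\le\operatorname{tr}GF$. With $y=(c-e)_+$, this gives

$$d\,\mathbb Ey-\mathbb E[ey]\le\liminf\frac1n\Big|\sum_{i\ne j}M_{ij}F_{ij}\Big|.$$

The rows of $M$ and $F$ have bounded norms, so the pairs with an index outside $\mathcal I$ contribute $o(n)$ to the sum. The pairs with $|M_{ij}|>\tau$ contribute at most $n^{-1/3}\tau^{-1}\operatorname{tr}M^2=o(n)$.

On the remaining pairs we use the Cauchy–Schwarz inequality,

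$$\Big|\sum M_{ij}F_{ij}\Big|^2\le\sum\frac{M_{ij}^2}{d_id_j}\ \sum d_id_jF_{ij}^2 .$$

Since $2/(d_id_j)\le d_i^{-2}+d_j^{-2}$, the first factor is at most $n(\nu+o(1))$. Since $d_i\le G_{ii}=1+o(1)$, (14) bounds the second factor by $n(d^2\operatorname{Var}y+o(1))$. Hence

$$d\,\mathbb Ey-\mathbb E[ey]\le d\sqrt{\nu\operatorname{Var}y}.\tag{23}$$

By continuity, (23) holds for all $c>0$.

As $0<d\le1$, we can choose $c$ so that $f=\min\{e,c\}$ has mean $d$. Then $y=c-f$ and $ey=fy$, so the left side of (23) equals $\operatorname{Var}f$. Also $\operatorname{Var}y=\operatorname{Var}f$. Thus $d^2\nu\ge\operatorname{Var}f$, and (22) yields $1\le a^2\eta_c\le a^2\eta^*$.

For iii), we have $\eta_0=0$ and, for almost every $c$,

$$\frac{\mathrm d\eta_c}{\mathrm dc}=2c\,\mathbb P(e>c)\,\big[(1+\kappa)\,\mathbb E\min\{e/c,1\}-\kappa\big].\tag{24}$$

The function $c\mapsto\mathbb E\min\{e/c,1\}$ decreases continuously from $\delta$ to $0$, and it does so strictly once it is below $\delta$. If $(1+\kappa)\delta\le\kappa$, the bracket in (24) is never positive, so $\eta^*=0$. Otherwise the bracket changes sign exactly once, at $c^*$. Since $\mathbb P(e>c)>0$ for small $c$, we then have $\eta^*=\eta_{c^*}>0$. □

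**Corollary 1.** *Assume A1), A3) and $(1+\kappa)\delta>\kappa$. A choice $B\propto A$ attains the efficiency $\eta^*$ if and only if $e\le1+1/\kappa$ almost surely. A separable choice $B\propto I$ can attain it only if $e$ is constant.*

*Proof.* The choice $f_i=\gamma e_i$ has efficiency $\gamma^2\eta_{e_+}$, so only $\gamma=1$ can be optimal. By (24), $\eta_{e_+}=\eta^*$ exactly when $\mathbb P(e>c^*)=0$. By (4) and $\mathbb Ee=1$, this is equivalent to $e\le1+1/\kappa$.

A constant choice $f_i=c$ requires $c\le\operatorname{ess\,inf}e$. For such $c>0$ the bracket in (24) equals $1$, and it stays positive slightly beyond $c$. So $\eta_c<\eta^*$ unless $e$ is constant. □

The algorithm of [8] requires $\gamma_i<1$. Multiplying (4) by $\gamma<1$ meets this requirement and gives efficiency $\gamma^2\eta^*$.

## 7 Examples

**Example 1.** Let $e$ equal $1/2$ with probability $0.9$ and $11/2$ with probability $0.1$, and let $\kappa=0.4$. Formula (15) gives the following values.

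| Choice of $M$ | Efficiency |
|---|---|
| $M=G$ (most non-convex) | $1/10$ |
| $M=\frac12I$ (separable) | $1/4$ |
| clipped at $c^*=63/26$ | $9/26$ |

**Example 2.** Let $A$ be singular, with $\delta<1$. The choice $B\propto A$ has a finite threshold only for $\kappa<1/\operatorname{Var}e$. The clipped choice has one for all $\kappa<\delta/(1-\delta)$, whatever the non-zero eigenvalues are. For fixed $\delta$ the variance of $e$ can be arbitrarily large, so the ratio of these two sparsity limits is unbounded.

For a Gaussian matrix with $\delta n$ rows, $\operatorname{Var}e=1/\delta$. The choice $B\propto A$ then needs $2k\log n$ rows, which is also the support recovery threshold of the lasso [18]. Clipping lowers this number to $2k\log n/(1+\kappa)$, and no admissible $B$ lowers it further.

## 8 Conclusion

For rotationally invariant operators, and under a strong convexity assumption, we reduced the CNC non-separable model to a denoising problem that gives its exact asymptotic risk. For sparse signals we solved the design problem for $B$, with the oracle threshold as the criterion. A large mean of the spectrum of $M$ removes bias, while its variance disturbs the zero entries. Clipping gives the best compromise among all matrices that preserve convexity.

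The optimal filter $\gamma_i=\min\{1,c^*/e_i\}$ attenuates the largest eigenvalues of $A^{\mathsf T}A$. For a blur these belong to the lowest frequencies, so the filter resembles the notch found experimentally in [8]. This is only an analogy, since convolutions do not satisfy A1). Deterministic operators, and the choice of $B$ that minimizes the risk in Theorem 1 for regularizers such as TV, remain open.
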